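# The polynomial-time learnability of answer set programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive Logic Programming, Answer Set Programming, exact learning, strong equivalence

## Abstract

Frameworks for learning answer set programs have been compared by which programs their examples can tell apart, and by the cost of fitting a given set of examples. Neither measure says whether an unknown program can be recovered with a feasible amount of data and time. We answer this question for learning from membership and equivalence queries. With context-dependent examples, a deterministic polynomial-time algorithm identifies the target up to strong equivalence, for every ground background knowledge and every listed space of rules. Recursion, negation, choice rules and hard constraints are unrestricted, and the algorithm extends to weak constraints. A randomised learner that may invent atoms needs no list of rules at all. In the five standard frameworks without contexts, by contrast, learning within a hypothesis space can take exponentially many queries, and polynomial-time learning is impossible if one-way functions exist. We also show that a learner which returns shortest solutions can need exponentially many examples, however they are chosen.

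## 1. Introduction

Inductive Logic Programming (ILP) constructs logic programs from examples and background knowledge. For definite programs there is a developed theory of when this can be done efficiently [2–4]. Answer Set Programming (ASP) offers a richer language, with defaults, choices, constraints and preferences, and there are practical systems that learn it [5,6]. A corresponding theory of efficient learning has been missing.

Law, Russo and Broda [1] compared six frameworks for learning under the answer set semantics. These are brave induction ($ILP_b$), cautious induction ($ILP_c$), induction of stable models ($ILP_{sm}$), Learning from Answer Sets ($ILP_{LAS}$), its extension with orderings ($ILP_{LOAS}$), and the further extension in which each example carries a program called its context ($ILP^{context}_{LOAS}$). Their aim was to understand which programs each framework can learn from enough examples, and at what price. They proved that the last framework can distinguish any two programs that are not strongly equivalent, and that deciding whether one of its ground tasks has a solution is $\Sigma^P_2$-complete.

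These results do not say how many examples are enough, or whether a learner can find and use them efficiently. The difficulty is one of assigning blame. When an interpretation fails to be an answer set, the target may contain a rule that forbids it, or may lack a rule needed somewhere in a long derivation. The example does not say which rule is responsible.

In this paper, we show that contexts remove the difficulty. By adding facts to the context of a counterexample, one at a time, a learner can find the point at which the derivation stops. This gives a condition that each rule of the target must satisfy individually. We use it to prove that answer set programs are learnable in polynomial time, first from a listed hypothesis space and then without one. We also prove that no framework without contexts has this property, assuming that one-way functions exist. For a learner that can ask questions, the most general of the six frameworks is therefore also the only efficient one.

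Section 2 gives the background and Section 3 the learning model. Section 4 presents the algorithms and Section 5 the lower bounds. Related work and open questions follow.

## 2. Background

### 2.1. Answer Set Programming

A *rule* is a normal rule `h :- body`, a choice rule `l{h1,…,hk}u :- body`, or a hard constraint `:- body`. We write $body^+(R)$ and $body^-(R)$ for the atoms occurring positively and negatively in the body of $R$. A *program* is a finite set of rules and weak constraints. Programs are ground except in Corollary 2. A set of atoms also denotes the corresponding set of facts.

An interpretation $Y$ is a *model* of a program if it satisfies the head of every rule whose body it satisfies. An empty head is never satisfied.

**Definition 1.** A *pair* $(X,Y)$ consists of interpretations $X\subseteq Y$. A rule $R$ *supports* an atom $h$ at $(X,Y)$ if $h$ occurs in its head, $body^+(R)\subseteq X$ and $body^-(R)\cap Y=\emptyset$. The rule *accepts* $(X,Y)$ if $Y$ is a model of $R$ and $R$ supports no atom of $Y\setminus X$ at $(X,Y)$. A program accepts a pair if all its rules do, and otherwise *rejects* it.

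Accepted pairs are the SE-models of [7,8]. For a model $Y$, the accepted sets $X$ are the subsets of $Y$ closed under the reduct. There is a least one, which forward chaining computes in polynomial time. The definition of the set $AS(P)$ of answer sets can thus be restated as follows.

**Lemma 1** ([7,8]). *$Y\in AS(P)$ if and only if $Y$ is a model of $P$ and $P$ accepts no pair $(X,Y)$ with $X\subsetneq Y$.*

A set of facts $F$ accepts $(X,Y)$ exactly when $F\subseteq X$. Hence $Y\in AS(P\cup Y)$ exactly when $Y$ is a model of $P$.

The program $U_{X,Y}=X\cup\{a\text{ :- }b\mid a,b\in Y\setminus X\}$, used in [7], accepts $(X',Y)$ exactly when $X'\in\{X,Y\}$. So, for a model $Y$ of $P$ and $X\subsetneq Y$,

$$P\text{ accepts }(X,Y)\iff Y\notin AS(P\cup U_{X,Y}).\tag{1}$$

Programs $P$ and $G$ are *strongly equivalent* if $AS(P\cup C)=AS(G\cup C)$ for every program $C$.

A *weak constraint* `:~ body. [w@l, t]` has an integer weight $w$, a level $l$ and a list of terms $t$. The score of an interpretation at level $l$ is the sum of $w$ over the distinct tuples $(w,l,t)$ of weak constraints whose bodies it satisfies. Scores are compared lexicographically, highest level first. We write $Y_1\prec_P Y_2$ if $Y_1$ has the smaller score, and say that the two *tie* if their scores are equal.

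### 2.2. Complexity and learning theory

We use four published results.

**Fact A** (ellipsoid method [9, Theorem 3.2.1]). Let $\Gamma\subseteq\mathbb R^q$ be an unknown ball of radius $1/(2q)$ with centre in $[-N,N]^q$. Suppose that, whenever we propose a rational point $y$, we receive a rational $c\ne0$ with $c\cdot x\ge c\cdot y$ for all $x\in\Gamma$. A deterministic algorithm chooses the points so that this can continue for only $\mathrm{poly}(q,\log N)$ steps. Its running time is polynomial in $q$, $\log N$ and the sizes of the vectors received.

**Fact B** (uniform generation [10]). Given a satisfiable circuit, a uniformly random satisfying assignment can be drawn in expected polynomial time with an NP oracle.

**Fact C** ([2]). Propositional Horn formulas are exactly learnable in deterministic polynomial time from membership queries on assignments and equivalence queries on Horn formulas.

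**Fact D** ([11,12]). If one-way functions exist, there is a polynomial-time computable family $g_y:\{0,1\}^p\to\{0,1\}$, for $y\in\{0,1\}^p$, with the following property. No probabilistic polynomial-time oracle algorithm distinguishes $g_y$, for random $y$, from a uniformly random function with non-negligible advantage.

## 3. Learning frameworks

### 3.1. Notation and terminology

We recall the examples of [1]. An interpretation $Y$ *extends* a partial interpretation $e=\langle e^{inc},e^{exc}\rangle$ if $e^{inc}\subseteq Y$ and $e^{exc}\cap Y=\emptyset$. A *context* is a program without weak constraints.

**Definition 2.** A *witness* of $\langle e,C\rangle$ for $P$ is an answer set of $P\cup C$ that extends $e$. The program $P$ *covers*:

1. the positive example $\langle e,C\rangle$ if it has a witness;
2. the negative example $\langle e,C\rangle$ if it has none;
3. the brave ordering $\langle\langle e_1,C_1\rangle,\langle e_2,C_2\rangle,op\rangle$ if some two respective witnesses have scores related by $op\in\{<,\le,=,\ne,\ge,>\}$;
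4. the cautious ordering of the same form if all two respective witnesses do.

These are the examples of $ILP^{context}_{LOAS}$. Those of $ILP_{LOAS}$ have empty contexts, and we call them *context-free*. The other four frameworks translate directly into context-free examples [1, Proposition 9].

An example is *complete* if its partial interpretations decide every atom of the vocabulary and of their contexts. It then concerns one or two named interpretations, and coverage can be checked in polynomial time.

A *task* $\langle B,S_M,E\rangle$ consists of background knowledge, a hypothesis space and examples. A *solution* is a set $H\subseteq S_M$ such that $B\cup H$ covers every example in $E$.

### 3.2. Learning with queries

We use Angluin's model [13]. The target $P$ is an unknown program over a known vocabulary $\mathcal A$ of $n\ge1$ atoms. In the *listed* setting the learner is also given $B$ and $S_M$, and $P=B\cup H_T$ for some $H_T\subseteq S_M$.

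**Definition 3.** A *teacher* for a class $\mathcal C$ of contexts answers two kinds of query.

- A *membership query* is an example. The teacher says whether $P$ covers it.
- An *equivalence query* is a program $G$, called a *conjecture*. The teacher returns a *counterexample*: an example with contexts in $\mathcal C$ that $P$ covers and $G$ does not. If there is none, the teacher *approves* $G$.

Examples are closed under negation, so an approved conjecture covers the same $\mathcal C$-examples as the target. For $\mathcal C=\{\emptyset\}$, it has the same answer sets in the same order. When $\mathcal C$ contains all contexts, it is strongly equivalent to $P$ and gives the same ordering in every context. This is the limit of distinguishability in [1, Proposition 18]. Our upper bounds hold for every $\mathcal C$, because they apply to any sequence of counterexamples.

A learner runs in *polynomial time* if, against every teacher, it obtains approval in time polynomial in $n$ and in the sizes of its input, the target and the largest counterexample.

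A conjecture may contain *invented atoms*, which occur neither in the target nor in examples. They must be defined by normal rules, with no recursion among the invented atoms. In an answer set, an invented atom is true exactly when one of its bodies is, so its value is determined by the other atoms. We therefore omit invented atoms when naming answer sets. Whether $Y\in AS(G\cup C)$ remains decidable in polynomial time.

## 4. Learning with contexts

Table 1 summarises the results on learning with queries. Proofs of the propositions are in Appendix A.

**Table 1.** Learnability under the answer set semantics.

| Targets | Membership queries | Result |
|---|---|---|
| Listed | Context-free | Exponentially many queries within $S_M$; not polynomial time if one-way functions exist (Theorem 4) |
| Listed | With contexts | Deterministic polynomial time (Theorem 1) |
| Unrestricted | With contexts | Expected time polynomial in target size and number of scores, using invented atoms (Theorem 2) |
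| Semi-positive, unlisted | With contexts | Deterministic polynomial time (Theorem 3) |

### 4.1. From counterexamples to pairs

The first two propositions deal with partial interpretations.

**Proposition 1.** *If $P$ has a model, then a call to an NP oracle can be replaced by one membership query.*

**Proposition 2.** *From a counterexample to $G$, one of the following can be found in polynomial time, using membership queries and an NP oracle:*

*(a) a context $C$ of the counterexample and an interpretation that is an answer set of exactly one of $P\cup C$ and $G\cup C$;*

*(b) two models of $P$ that $P$ and $G$ compare differently.*

*A complete counterexample needs no oracle and at most two queries, which are complete and use its contexts.*

The learner can find how $P$ compares any two of its models with two brave ordering queries, taking each model as its own context. The next lemma handles outcome (a), and all our algorithms rest on it.

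**Lemma 2.** *Let $G$ have no invented atoms, and let $Y$ be an answer set of exactly one of $P\cup C$ and $G\cup C$. Then a pair accepted by exactly one of $P$ and $G$ can be found in polynomial time. This takes at most $|Y|+1$ queries of the form "is $Y\in AS(P\cup C\cup F)$?", with $F\subseteq Y$.*

**Proof.** $Y$ is a model of $C$. The query with $F=Y$ therefore tells us whether it is a model of $P$. If it is a model of just one of $P$ and $G$, return $(Y,Y)$. Otherwise it is a model of both.

*Case 1: $Y\in AS(P\cup C)$.* Compute the least $X$ such that $G\cup C$ accepts $(X,Y)$. By Lemma 1, $X\ne Y$ and $P\cup C$ rejects this pair. Since $C$ accepts it, $P$ rejects it.

*Case 2: $Y\in AS(G\cup C)$.* Call $F\subseteq Y$ *insufficient* if $Y\notin AS(P\cup C\cup F)$. By Lemma 1, this holds exactly when $P\cup C$ accepts some $(X,Y)$ with $F\subseteq X\subsetneq Y$. The empty set is insufficient. Starting from it, consider each atom of $Y$ once, and add it to $F$ if the result is still insufficient.

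For the final $F$, take such an $X$. An atom of $X\setminus F$ would have been added when it was considered, since the enlarged set was contained in $X$. Hence $X=F$, so $P$ and $C$ accept $(F,Y)$ and $F\ne Y$. As $Y\in AS(G\cup C)$, the program $G$ rejects this pair. □

Acceptance by $P$ and $G$ depends only on atoms of $\mathcal A$, so we may restrict the pair to $\mathcal A$.

### 4.2. Listed hypothesis spaces

We assume that $B$ has no weak constraints, as any can be moved to $S_M$. We also assume that the weak constraints in $S_M$ have pairwise distinct tuples, so that their costs add.

**Theorem 1.** *There is a deterministic polynomial-time learner for the listed setting, with the following properties.*

1. *If $S_M$ has no weak constraints, every conjecture is $B\cup H$ with $H\subseteq S_M$, and there are at most $|S_M|$ counterexamples.*
2. *In general, a conjecture consists of $B$, rules of $S_M$, and weak constraints whose bodies come from $S_M$.*
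3. *If the counterexamples are complete, then so are the membership queries. Each of their contexts consists of facts, possibly added to a context of the counterexample.*

The weights are learned using the following proposition.

**Proposition 3.** *Let $z\in\mathbb Z^q\cap[-N,N]^q$ be unknown. Suppose that, whenever we propose $w\in\mathbb Z^q$, we receive some $d\in\{-1,0,1\}^q$ with $\mathrm{sign}(w\cdot d)\neq\mathrm{sign}(z\cdot d)$, together with the latter sign. A deterministic algorithm chooses its proposals so that the number of steps and the total time are $\mathrm{poly}(q,\log N)$.*

**Proof of Theorem 1.** Let $W_1,\dots,W_q$ be the listed weak constraints, and let $\phi(Y)\in\{0,1\}^q$ record which of their bodies hold in $Y$. Let $M$ be two plus the sum of their absolute weights. Number their distinct levels $0,1,\dots$ in increasing order.

If $W_i\in H_T$ is at level number $j$, let $z_i$ be its weight times $M^j$. Otherwise let $z_i=0$. A score difference at level $j$ contributes at least $M^j$ in absolute value, and all lower levels together contribute less. So $P$ orders interpretations by $z\cdot\phi(Y)$. Run the algorithm of Proposition 3 with $N=M^q$.

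The learner maintains a set $H$, initially all the rules of $S_M$, and the current proposal $w$. Its conjecture $G$ is $B\cup H$ together with the weak constraints `:~ body(W_i). [w_i@1, i]`. The invariant is that $H$ contains every rule of $H_T$. Consequently, $P$ accepts every pair that $G$ accepts.

If a counterexample is returned, then $P$ or $G$ has a model, and so $P$ does. Propositions 1 and 2 therefore apply.

In outcome (a), Lemma 2 gives a pair accepted by exactly one of the programs. By the invariant, $P$ accepts it and $G$ rejects it. Delete from $H$ all rules that reject it. Since $B$ and $H_T$ accept the pair, at least one rule is deleted and the invariant is kept.

In outcome (b), with models $Y_1$ and $Y_2$, ask how $P$ compares them. Pass $d=\phi(Y_1)-\phi(Y_2)$ and the answer to the algorithm of Proposition 3.

Outcome (a) occurs at most $|S_M|$ times. Outcome (b) occurs polynomially often, and never when $q=0$. Each round takes polynomial time. Part 3 follows from the form of the queries in Proposition 2, Lemma 2 and the comparisons. □

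**Example 1.** Let $B=\emptyset$, let $S_M$ be {`p :- q.` `q :- p.` `p :- not r.`}, and let the target be {`p :- q.`}. The first conjecture has the answer set $\{p,q\}$, which the teacher returns as a negative example. The fact $p$ is insufficient, but $p$ and $q$ together are not. The learner obtains the pair $(\{p\},\{p,q\})$ and deletes `q :- p`. The negative example $\{p\}$ then gives $(\emptyset,\{p\})$, which deletes `p :- not r`.

Deciding the satisfiability of tasks is $\Sigma^P_2$-complete even without weak constraints [1]. Access to the behaviour of one solution makes finding a solution easy.

**Corollary 1.** *Let $\langle B,S_M,E\rangle$ be a task without weak constraints that has a solution $H_T$. With membership queries to $B\cup H_T$, a solution can be found in deterministic polynomial time.*

**Proof.** One query decides whether $B\cup H_T$ has a model (see the proof of Proposition 1). If it has none, $S_M$ is a solution. Otherwise, run the learner and check each conjecture against $E$ using Proposition 1. Any uncovered example is a counterexample. □

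**Corollary 2.** *Let $B$ and $S_M$ consist of safe, function-free, first-order rules, and let counterexamples be complete and have ground contexts. The learner obtains approval after at most $|S_M|$ counterexamples, with linearly many membership queries for each. It runs in polynomial time if the number of variables per rule is bounded.*

**Proof.** Say that a rule accepts a pair when all its ground instances do. The preceding arguments are unchanged. By safety, only instances whose variables take values occurring in $Y$ can reject $(X,Y)$. With boundedly many variables, there are polynomially many such instances. □

### 4.3. Unrestricted hypothesis spaces

Now the learner is given only $\mathcal A$. Let $s$ be the length of $P$ in bits, and let $v$ be the number of distinct scores of its models. Without weak constraints $v\le1$. More generally, $v$ is polynomial when the weights are polynomially bounded and the number of levels is fixed.

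**Theorem 2.** *A randomised learner, given neither $s$ nor $v$, learns every program with an expected $O(ns+v)$ counterexamples. Its expected time is polynomial in $n$, $s$, $v$ and the size of the counterexamples. Its conjectures use invented atoms.*

Following [14], the learner takes a vote among random programs consistent with what it has seen. The outcome must itself be an answer set program, and a plain majority does not ensure this. The sets $X$ that a majority accepts need not be closed under intersection, and majority preferences need not be transitive. We therefore vote separately on models, support and rank.

Consider circuits of AND and OR gates over the inputs "$a\in X$", "$a\in Y$" and "$a\notin Y$", for $a\in\mathcal A$. A *specification* consists of such circuits $\mathrm{mod}(Y)$ and $\mathrm{sup}_h(X,Y)$ for $h\in\mathcal A$, and circuits for the conditions $\mathrm{rank}(Y)\ge i$ of a function $\mathrm{rank}$ with values in $\{0,\dots,r\}$. Only the circuits $\mathrm{sup}_h$ read $X$. The specification *accepts* $(X,Y)$ if $\mathrm{mod}(Y)$ holds and $\mathrm{sup}_h(X,Y)$ fails for all $h\in(Y\setminus X)\cap\mathcal A$.

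**Proposition 4.** *A specification can be converted in polynomial time into a conjecture $G$ that scores answer sets by $\mathrm{rank}$ and has the following property. For every context $C$, we have $Y\in AS(G\cup C)$ if and only if the specification and $C$ both accept $(Y,Y)$, and they do not both accept any $(X,Y)$ with $X\subsetneq Y$.*

We say that this $G$ accepts the pairs that its specification accepts. Lemma 2 then applies to $G$. Indeed, Proposition 4 takes the place of Lemma 1, and the least accepted $X$ is still computable by forward chaining, because each $\mathrm{sup}_h$ is monotone in $X$.

**Proof of Theorem 2.** First conjecture the empty constraint `:- .` If it is not approved, $P$ has a model, and Proposition 1 supplies an NP oracle.

The learner records the verdicts of $P$ on the pairs and comparisons it examines. It keeps a list of models $Z_1\prec_P\dots\prec_P Z_r$, called *pivots*, which is initially empty. For a program $Q$, put
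$$\rho_Q(Y)=|\{i\mid Z_i\prec_Q Y\}|.$$
It also keeps a bound $\sigma$, initially 1. Let $V$ be the set of encodings, of length at most $\sigma$, of programs over $\mathcal A$ that agree with the record. Membership in $V$ is decidable in polynomial time. Whenever the oracle shows that $V$ is empty, double $\sigma$. Since $P$ agrees with the record, $\sigma\le2s$ throughout.

*The conjecture.* In each round, use Fact B to draw $t=72n^2$ independent uniform members $Q_1,\dots,Q_t$ of $V$. Define a specification as follows:

- $\mathrm{mod}(Y)$ holds if $Y$ is a model of at least $t/2$ of the $Q_j$;
- $\mathrm{sup}_h(X,Y)$ holds if at least $18n$ of the $Q_j$ have a rule supporting $h$ at $(X,Y)$;
- $\mathrm{rank}(Y)$ is the $(t/2)$-th smallest of the numbers $\rho_{Q_j}(Y)$.

Support is monotone in $X$, and thresholds have monotone circuits of polynomial size. Negations in circuits that read only $Y$ can be pushed to the inputs. So the specification can be built in polynomial time. Submit the conjecture $G$ of Proposition 4, and apply Proposition 2 to any counterexample.

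*Outcome (a).* Lemma 2 gives a pair $(X,Y)$ over $\mathcal A$ on which $G$ and $P$ differ. Record the verdict of $P$. We claim that at least $18n$ of the $Q_j$ agree with $G$ on this pair.

If $G$ rejects it, then either $Y$ fails to be a model of more than $t/2$ of them, or at least $18n$ support an atom of $Y\setminus X$. These programs reject the pair. If $G$ accepts it, then $Y$ is a model of at least $36n^2$ of them, and at most $18n^2$ support an atom of $Y\setminus X$. So at least $18n^2$ accept the pair. This proves the claim.

*Outcome (b).* Restrict the two models to $\mathcal A$, compare each with every pivot, and record the answers. If one of them ties with no pivot, make it a pivot. This happens at most $v$ times.

Otherwise $\rho_P$ compares the two models as $P$ does, whereas $\mathrm{rank}$ does not. Thus $\mathrm{rank}(Y)\ne\rho_P(Y)$ for one of them. Since $\mathrm{rank}$ is a median, at least $t/2$ of the $Q_j$ have $\rho_{Q_j}(Y)\neq\rho_P(Y)$. Every program $Q$ with $\rho_Q(Y)\ne\rho_P(Y)$ contradicts the new record.

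*Progress.* Before the sample is drawn, define the *error sets*. For each pair over $\mathcal A$, take the members of $V$ that differ from $P$ on it. For each $Y\subseteq\mathcal A$, take those with $\rho_Q(Y)\ne\rho_P(Y)$. There are at most $3^n+2^n\le5^n$ error sets. We have shown that each counterexample either adds a pivot, or removes from $V$ an entire error set containing at least $18n$ of the draws.

Call a round *fair* if every error set containing at least $18n$ draws has at least $|V|/(8n)$ elements. A smaller error set receives fewer than $9n$ draws in expectation. By the Chernoff bound, it receives $18n$ or more with probability at most $e^{-3n}$. Whatever happened earlier, a round is therefore fair with probability at least $1-5^ne^{-3n}\geq3/4$.

A counterexample in a fair round adds a pivot or multiplies $|V|$ by at most $1-1/(8n)$. As $|V|<2^{\sigma+1}$, the latter happens at most $8n(\sigma+1)$ times for each $\sigma$. Summing over $\sigma=1,2,4,\dots\le2s$ gives $O(ns+v)$ fair rounds. The expected number of rounds is thus $O(ns+v)$, and each takes expected polynomial time. □

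### 4.4. Semi-positive programs

Theorem 2 uses the teacher as a solver. For one natural class, neither this nor invented atoms are needed. Let $\mathcal A$ be partitioned into known sets $I$ and $D$ of input and derived atoms. A program is *semi-positive* if it consists of normal rules with heads in $D$ and negated atoms in $I$. Recursion and rule length are unrestricted.

**Theorem 3.** *Semi-positive programs are learnable in deterministic polynomial time, with semi-positive conjectures and no listed hypothesis space. If the counterexamples are complete, so are all membership queries.*

**Proof.** Introduce a variable $\bar a$ for each $a\in I$. Call a set of variables *consistent* if it contains no $a$ together with $\bar a$. For a semi-positive $Q$, obtain the Horn formula $T(Q)$ by replacing each `not a` with $\bar a$ and adding the clauses $\neg a\vee\neg\bar a$ for $a\in I$.

Put $\tau(X,Y)=X\cup\{\bar a\mid a\in I\setminus Y\}$. By Definition 1, $Q$ accepts $(X,Y)$ exactly when both $\tau(Y,Y)$ and $\tau(X,Y)$ satisfy $T(Q)$. We run the algorithm of Fact C on $T(P)$ and answer its queries.

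*A membership query $Z$.* If $Z$ is inconsistent, answer no. Otherwise let $X=Z\cap\mathcal A$ and $Y=D\cup\{a\in I\mid\bar a\notin Z\}$. Then $X\subseteq Y$ and $\tau(X,Y)=Z$. Since $Y$ contains every head, it is a model of $P$. So $Z$ satisfies $T(P)$ exactly when $P$ accepts $(X,Y)$. This holds if $X=Y$, and is otherwise decided by one query, using (1).

*An equivalence query $T'$.* Discard tautological clauses. If an inconsistent set satisfies $T'$, find one by unit propagation and return it. If some clause has a consistent body $U$ and no head in $D$, return $U\cup D$, which satisfies $T(P)$ and falsifies that clause.

Otherwise $T'$ is equivalent to $T(G)$, where $G$ is the semi-positive program formed from the clauses with consistent bodies. Submit $G$, and stop if it is approved. From a counterexample, Propositions 1 and 2 and Lemma 2 give a pair $(X,Y)$ on which $P$ and $G$ differ. One of $\tau(Y,Y)$ and $\tau(X,Y)$ then separates $T(P)$ from $T'$. Find which by the membership procedure, and return it. □

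## 5. Lower bounds

### 5.1. Learning without contexts

A program can conceal a computation by deriving all its intermediate atoms once the computation succeeds. The next proposition uses this, with a parity bit that makes partial interpretations uninformative.

**Proposition 5.** *Let $f(K,x)$, for $K\subseteq\mathcal K$ and $x\in\{0,1\}^m$, be given by a circuit of AND and OR gates over the inputs "$k\in K$" and the literals of $x$. A program $B_f$ without weak constraints can be constructed in polynomial time, along with a polynomial-time map $x\mapsto Y_x$, such that for all $K\subseteq\mathcal K$:*

1. *$Y_x\in AS(B_f\cup K)$ if and only if $f(K,x)=1$;*
2. *whether $B_f\cup K$ covers a context-free example can be computed in polynomial time from at most two values $f(K,x)$, at points determined by the example alone.*

**Theorem 4.** *Consider learners in the listed setting whose membership queries are context-free. The following hold even when $S_M$ contains only facts, counterexamples are complete, and approval requires only the correct answer sets.*

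1. *A deterministic learner whose conjectures are $B\cup H$ with $H\subseteq S_M$ can be forced to make $2^{|S_M|/2-1}$ queries, for a $B$ of size polynomial in $|S_M|$.*
2. *If one-way functions exist, no randomised polynomial-time learner obtains approval with probability at least $1/2$ on every instance, even with arbitrary conjectures and invented atoms.*

**Proof.** Let $S_M=\mathcal K=\{k_i^0,k_i^1\mid 1\le i\le p\}$. For $y\in\{0,1\}^p$, put $K_y=\{k_i^{y_i}\mid 1\le i\le p\}$. The target will be $B_f\cup K_y$ for some $y$.

*Part 1.* Let $f(K,(0,x))=1$ if and only if $K$ contains $k_i^0$ or $k_i^1$ for every $i$. Let $f(K,(1,x))=1$ if and only if $K_x\subseteq K$. The teacher begins with all $2^p$ values of $y$ as candidates.

It answers membership queries by Proposition 5, using the value 1 at points $(0,x)$ and 0 at points $(1,x)$. Whenever it uses the value at $(1,x)$, it discards the candidate $x$.

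Suppose the learner conjectures $B_f\cup K$. If $K$ omits both $k_i^0$ and $k_i^1$ for some $i$, the teacher returns $Y_{(0,0^p)}$ as a positive example. Otherwise $K_x\subseteq K$ for some $x$. The teacher then returns $Y_{(1,x)}$ as a negative example and discards $x$.

All answers are correct for every remaining candidate, and each query discards at most two. After fewer than $2^{p-1}$ queries, a candidate remains and no conjecture has been approved.

*Part 2.* Take a circuit for the function $(y,x)\mapsto g_y(x)$ of Fact D. Push its negations to the inputs, and replace the literals $y_i$ and $\neg y_i$ by "$k_i^1\in K$" and "$k_i^0\in K$". This gives $f$ with $f(K_y,x)=g_y(x)$. Suppose that a learner succeeds on these instances within $L=\mathrm{poly}(p)$ steps, with probability at least $1/2$.

Given an oracle $g$, run the learner for $L$ steps. Answer membership queries by Proposition 5, using $g(x)$ in place of $f(K,x)$. On a conjecture $G$, draw $p$ uniform points $x$ and test at each whether
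$$Y_x\in AS(G)\iff g(x)=1.$$
If all tests pass, stop and output 1. Otherwise return a failing $Y_x$, labelled according to $g$. Output 0 if the run ends without such a stop.

If $g=g_y$, all answers given are correct, and a conjecture that should be approved passes every test. The output is therefore 1 with probability at least $1/2$.

Suppose $g$ is uniformly random. There are at most $(p+2)L$ oracle calls, so a test point repeats an earlier point with probability at most $(p+2)^2L^22^{-p}$. At a new point, the test passes with conditional probability $1/2$. The output is therefore 1 with probability at most $((p+2)^2L^2+L)2^{-p}$. This contradicts Fact D. □

### 5.2. Learning shortest solutions

Systems such as ILASP return a shortest solution [5,6], whereas the learner of Theorem 1 keeps every rule that has not been refuted. The choice makes an exponential difference to the number of examples needed.

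**Proposition 6.** *Let $B$ and $S_M$ have no weak constraints, and let $H_T\subseteq S_M$. There is a task with at most $2|S_M|$ examples that has a greatest solution $H^*$ under inclusion, with $B\cup H^*$ strongly equivalent to $B\cup H_T$.*

**Theorem 5.** *For every $p\geq1$ there are $B$, $S_M$ and $H_T$, with $O(p)$ atom occurrences in total, with the following property. If $H_T$ solves an $ILP^{context}_{LOAS}$ task $\langle B,S_M,E\rangle$ with $|E|<2^{p-1}$, then every shortest solution $H$ has $AS(B\cup H)\ne AS(B\cup H_T)$.*

**Proof.** Let $B$ consist of the following rules, for $1\le i\le p$:
$$1\{c_0,\dots,c_p\}1.\qquad \text{:- not }h.\qquad 1\{a_i^0,a_i^1\}1\text{ :- }c_0.\qquad a_i^0\text{ :- }c_i.\qquad a_i^1\text{ :- }c_i.$$
Let $H_T=S_M=\{h\text{ :- }a_i^b\mid 1\le i\le p,\ b\in\{0,1\}\}$. For $y\in\{0,1\}^p$, put
$$H_y=\{h\text{ :- }a_i^{1-y_i}\mid 1\le i\le p\},\qquad A_y=\{c_0,h,a_1^{y_1},\dots,a_p^{y_p}\}.$$

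Every model of $B$ contains $h$, so $B\cup H_y$ and $B\cup H_T$ have the same models. Suppose that $B$ accepts a pair $(X,Y)$ over $\mathcal A$. Then $X$ contains the unique $c_i$ in $Y$. If $i\ge1$, it also contains $a_i^0$ and $a_i^1$. If $i=0$, then $Y=A_{y'}$ for some $y'$, and $X\supseteq Y\setminus\{h\}$. Unless $Y=A_y$, the set $X$ thus contains the body of a rule of $H_y$, and both programs accept the pair exactly when $h\in X$.

As $H_y\subseteq H_T$, Lemma 1 now gives, for every context $C$,
$$AS(B\cup H_y\cup C)\subseteq AS(B\cup H_T\cup C),$$
and every $Y$ in the difference satisfies $Y\cap\mathcal A=A_y$. So $B\cup H_y$ covers all negative examples and cautious orderings in $E$.

For each positive example and brave ordering, fix witnesses showing that $B\cup H_T$ covers it. There are fewer than $2^p$ of these witnesses. Hence some $A_y$ is the restriction of none of them, and the corresponding $H_y$ is a solution with $p$ rules.

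Finally, suppose that $B\cup H$ has the same answer sets as $B\cup H_T$. The answer set $\{c_i,a_i^0,a_i^1,h\}$ forces $H$ to contain a rule with index $i$, for each $i$. If $H$ had only $p$ rules, it would equal some $H_y$, and the answer set $A_y$ would be lost. So $|H|>p$. All rules in $S_M$ have the same length, so $H$ is not a shortest solution. □

### 5.3. Discussion

Theorems 1 and 4 concern the same targets, the same goal and the same counterexamples. The only difference is whether a membership query may add facts. The queries in this comparison are complete, so the teacher can answer each in polynomial time. The gain comes from what contexts reveal about derivations.

The learner of Theorem 2 also draws on the teacher's computational power. Given complete counterexamples and its own NP oracle, it would need only the simple queries of Theorem 1. Dispensing with both would solve a long-standing problem. A program of hard constraints is a CNF formula, and complete examples reveal only its values at single assignments. Such a learner would therefore learn CNF from membership and equivalence queries.

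Similarly, a DNF formula is a semi-positive program with one derived atom, and facts reveal only its truth table. Theorem 3 avoids the problem of learning DNF because contexts with rules `a :- b` reveal more.

Equivalence queries can be replaced by random examples in the standard way [13]. In Theorem 1(1), test each conjecture on $\lceil\varepsilon^{-1}\ln((|S_M|+1)/\delta)\rceil$ complete labelled examples from any fixed distribution. With probability at least $1-\delta$, the first conjecture to pass has error at most $\varepsilon$.

## 6. Related work

The closest work is [1], which establishes distinguishability and the complexity of fitting given examples. Its one-to-many results combine one distinguishing task for each unwanted hypothesis. Theorem 5 shows that the resulting exponential size can be unavoidable. ILASP2i [5] and conflict-driven ILP [6] are guided by counterexamples, but take them from a fixed task. We know of no earlier polynomial-time exact learner for programs with unrestricted recursion and negation under the answer set semantics.

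For monotonic languages, positive results include those for Horn formulas [2], function-free Horn expressions [3] and bounded clausal theories [15]. Cohen [4] proved cryptographic hardness for recursive programs. Tiwari et al. [16] recently obtained mistake and regret bounds for two families of recursive definite programs.

Several of our tools come from earlier work. Deleting refuted candidates is Valiant's method [17]. Pairs and the contexts $U_{X,Y}$ come from the theory of strong equivalence [7,8], and the maximal pair in Lemma 2 follows the idea of UE-models [18]. Altering internal values to expose structure resembles the value injection queries of [19]. Sampling consistent hypotheses with an NP oracle is due to Bshouty et al. [14], and learning thresholds by the ellipsoid method to Maass and Turán [20]. Theorem 3 is related to learning DNF with unspecified attribute values [21]. Proposition 5 uses the saturation technique of Eiter and Gottlob [22]. The adversary and pseudorandomness arguments built on it follow [13] and [11,17].

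## 7. Conclusion

We have shown that context-dependent examples make answer set programs learnable in polynomial time from queries, up to strong equivalence. Assuming that one-way functions exist, none of the other five frameworks of [1] has this property. The separation already appears when contexts contain only facts. It suggests that learning systems should ask how an example changes when derived atoms are asserted, and should postpone minimisation until the target has been identified.

All our results assume a teacher who makes no errors. Two further questions remain open: whether the dependence on $v$ in Theorem 2 can be removed, and whether its polynomial query bound can be achieved with polynomial-size conjectures that have no invented atoms.

## Appendix A. Proofs

### A.1. Proofs from Section 4

**Proof of Proposition 1.** Deciding whether a ground normal program $Q$ has an answer set is NP-complete. Rename the atoms of $Q$ to avoid $\mathcal A$, and ask the positive example with empty partial interpretation and context $Q\cup\{0\{a\}1\mid a\in\mathcal A\}$. The answer sets of $P$ together with these choice rules are the models of $P$ within $\mathcal A$. This program shares no atom with $Q$. So the answer is yes exactly when $P$ has a model and $Q$ has an answer set. Taking $Q=\emptyset$ tests whether $P$ has a model. □

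**Proof of Proposition 2.** For a positive example or brave ordering, decide the unspecified atoms one at a time, using membership queries to keep the example covered by $P$. This gives witnesses showing that $P$ covers it.

For a negative example or cautious ordering, use the NP oracle to find witnesses showing that $G$ does not cover it. Such witnesses can be checked in polynomial time. In either case, a complete example already names its witnesses.

Test each witness against the other program, in the same context. This is done directly for $G$ and by a membership query for $P$. If a witness is not an answer set of the other program, we have (a). Otherwise the example must be an ordering, and its operator holds of the two witnesses under exactly one of the programs. This gives (b). □

**Proof of Proposition 3.** Let $L$ be the subspace orthogonal to all vectors $d$ received so far with $z\cdot d=0$. Let $\pi$ be the orthogonal projection onto $L$. It has a rational matrix of polynomial size, and $\pi z=z$. Apply Fact A to the ball $\Gamma$ centred at $z$. When the algorithm proposes $y$, propose an integer vector $w$ that is a positive multiple of $\pi y$.

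If the reply has $z\cdot d=0$, then $w\cdot d\ne0$. Since $w\in L$, the dimension of $L$ falls. Restart with the new $L$. There are at most $q$ restarts.

Otherwise, negate $d$ if necessary so that $z\cdot d\ge1$. Then $w\cdot d\le0$. Put $c=\pi d$. For every $x\in\Gamma$,
$$c\cdot x=d\cdot z+c\cdot(x-z)\ge1-\frac{\sqrt q}{2q}>0\ge d\cdot\pi y=c\cdot y.$$
Thus $c$ is a valid reply in Fact A, which bounds the number of steps between restarts. □

**Proof of Proposition 4.** For each $a\in\mathcal A$, invent atoms $\bar a$ and $\hat a$, with the rules $\bar a\text{ :- not }a$ and $\hat a\text{ :- not }\bar a$. Represent the inputs "$a\in X$", "$a\in Y$" and "$a\notin Y$" by $a$, $\hat a$ and $\bar a$ respectively.

Invent an atom for each gate. An AND gate has one rule, with all its inputs in the body. An OR gate has one rule for each input. Add the constraint `:- not mod`, the rules `0{h}1 :- sup_h`, and the weak constraints `:~ rank_i. [1@1, i]` for $1\le i\le r$, where `rank_i` represents $\mathrm{rank}(Y)\ge i$. This is $G$.

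Let $J(X,Y)$ be the set of invented atoms that are true when the circuits are evaluated at $(X,Y)$. By monotonicity, $J(X,Y)\subseteq J(Y,Y)$. By induction on the gates, the only possible answer set of $G\cup C$ with non-invented part $Y$ is $Y^*=Y\cup J(Y,Y)$. Its score is $\mathrm{rank}(Y)$. It is a model exactly when the specification and $C$ accept $(Y,Y)$. Assume that they do.

If the specification and $C$ accept $(X,Y)$ with $X\ne Y$, then the rules of $G\cup C$ accept $(X\cup J(X,Y),Y^*)$. So $Y^*$ is not an answer set.

Conversely, suppose that those rules accept $(X^*,Y^*)$ with $X^*\ne Y^*$. Let $X$ be the non-invented part of $X^*$. Induction on the gates gives $J(X,Y)\subseteq X^*$, and hence $X\neq Y$. The choice rules force every $h\in Y\cap\mathcal A$ satisfying $\mathrm{sup}_h(X,Y)$ into $X$. So the specification and $C$ accept $(X,Y)$. The result follows from Lemma 1. □

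### A.2. Proofs from Section 5

**Proof of Proposition 5.** For $u=(x,b)\in\{0,1\}^{m+1}$, let $f'(K,u)=1$ if $b$ differs from the parity of $x$ or $f(K,x)=1$. This function has a polynomial-size circuit of the same kind as $f$.

The program $B_f$ has a rule $1\{l_i^0,l_i^1\}1$ for each position of $u$. It represents the gates by positive rules, as in Proposition 4, with the atoms $l_i^0$, $l_i^1$ and those of $\mathcal K$ as inputs. Let $o$ be the output gate, and let $W$ consist of $\mathcal K$ and all gate atoms. Add `:- not o`, and add `w :- o` for every $w\in W$.

The models of $B_f\cup K$ are the sets $M_u=\{l_i^{u_i}\mid 1\le i\le m+1\}\cup W$. Forward chaining in the reduct for $M_u$ starts from the atoms $l_i^{u_i}$ and $K$, and evaluates the circuit. If $f'(K,u)=1$, it derives $o$ and then all of $M_u$. Otherwise it never derives $o$. Thus the answer sets are exactly the $M_u$ with $f'(K,u)=1$. Taking $Y_x=M_{(x,\mathrm{parity}(x))}$ proves part 1.

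For a partial interpretation $e$, the set of $u$ such that $M_u$ extends $e$ is empty or a subcube, and can be read from $e$. If it is empty, $e$ has no witness. If it has at least two points, one has the wrong parity, so $e$ has a witness. If it has one point, at most one value of $f$ decides the matter. Since all answer sets tie, coverage of an ordering depends only on its operator and on whether its two partial interpretations have witnesses. This proves part 2. □

**Proof of Proposition 6.** Let $P=B\cup H_T$, and let $H^*$ consist of the rules of $S_M$ that accept every pair accepted by $P$. Then $H_T\subseteq H^*$, so $B\cup H^*$ and $P$ accept the same pairs. By Lemma 1, they are strongly equivalent.

For each $R\in S_M\setminus H^*$, choose a pair $(X,Y)$ accepted by $P$ and rejected by $R$. Give $Y$ as a complete positive example with context $Y$. If $X\ne Y$, also give $Y$ as a complete negative example with context $U_{X,Y}$. By (1), a program covers these examples exactly when it accepts $(X,Y)$. Hence $H^*$ is a solution, and no solution contains $R$. □
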